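\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nb}{n_{\mathrm b}}
\newcommand{\db}{d_{\mathsf b}}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}

\begin{document}

\title{A Short Proof of Asymptotic Synchronization in LDGM-based Quantization with Decimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quantizers built on low-density generator-matrix (LDGM) codes fix their bits one at a time, using marginals estimated by belief propagation (BP). Wang, He and Jiang proved that the mean-square error of each such step vanishes as first the block length and then the iteration count grow. Their theorem assumes a variable-regular ensemble satisfying two density evolution (DE) conditions, and that all earlier bits were drawn from the exact marginals. We give a short proof that treats binary and $2^K$-ary alphabets together. The scrambling bits and the source are read jointly as the output of a memoryless channel. The theorem then follows from Pinsker's inequality, two chains of conditional entropies and the usual tree limit. Symmetric message densities, physical degradation, information combining and a second DE recursion are no longer needed. Under the same assumptions the convergence is uniform over the decimation steps, and the proof does not use the symmetry of the source.
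\end{abstract}

\section{Introduction}

Low-density generator-matrix (LDGM) codes offer a practical way of quantizing a source at a distortion close to the theoretical limit. Following their use for erasure sources in \cite{MY}, encoders for other sources were obtained from survey propagation \cite{WM} and belief propagation (BP) \cite{FF}, and were improved by degree distribution optimization \cite{WH} and spatial coupling \cite{AMV}. Since many codewords are about equally close to a typical source sequence, these encoders alternate message passing with \emph{decimation}, in which a bit is fixed according to its estimated marginal.

Decimation is also what makes them hard to analyze. A useful point of comparison is the ideal process that draws each bit from its exact marginal. This process was studied for constraint satisfaction problems in \cite{MRS} and underlies the analysis of polar quantizers in \cite{KU}. For LDGM codes, Wang, He and Jiang \cite{WHJ} asked whether a BP-based quantizer that has followed the ideal process so far will follow it for one more step. Their main result is \cite[Theorem~20]{WHJ}, extended to $2^K$-ary alphabets in \cite[Sec.~V-C]{WHJ}. It gives a positive answer, in an asymptotic mean-square sense, under two conditions on density evolution (DE). First, DE started from no knowledge and DE started from full knowledge must reach the same mutual information at every decimated fraction. Second, this information must be zero when nothing has been decimated.

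The proof in \cite{WHJ} is the only one of this theorem that we know. It develops a calculus of symmetric message densities and physical degradation, first for bits and then over finite abelian groups, with dithering to carry symmetry through the modulation mapping. It also establishes the monotonicity of several extrinsic information transfer (EXIT) curves. The scrambling bits of the code get their own neighborhoods and DE recursion, which is linked to the first recursion by information-combining bounds.

The idea of bracketing an optimal estimator between BP and a genie-aided BP is familiar elsewhere. It appears in multiuser detection \cite{MT} and in block models with side information \cite{KMS,MX}, where the agreement of the two bounds is called boundary irrelevance \cite{ACGP}. BP and exact marginals are compared in mean square in \cite{MMRU}. Conditional entropies have also recently been used to analyze sequential sampling under correlation decay on a tree \cite{PTS}. Our Proposition~\ref{prop:b} is an instance of this known method, applied to the two BP runs considered in \cite{WHJ}.

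The present paper shortens the proof through two observations. The first is that, under the ideal process, each source symbol together with its scrambling bits is the output of a memoryless channel driven by the information bits. On a loop-free neighborhood, the exact marginal and both BP estimates are therefore conditional probabilities of one bit given nested observations. This holds exactly, at finite block length and for every $K$, and it replaces the calculus of densities. The second is that a scrambling bit is at least as hard to predict as an information bit attached to it. One chain of conditional entropies makes this precise and replaces the separate analysis of the scrambling bits. Beyond elementary probability, the proof uses only Pinsker's inequality and the exactness of BP on trees. It also removes a continuity restriction from the conclusion in \cite{WHJ}.

Like the original theorem, ours concerns a single step that follows exact earlier steps, with BP restarted at that step. It does not bound the distortion of a quantizer that uses BP throughout. The converse results of \cite{WHJ} are not treated here.

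Sections~\ref{sec:problem} and~\ref{sec:quantizer} set up the ensemble and the quantizer, and Section~\ref{sec:analysis} contains the proof. Section~\ref{sec:special} matches our formulation with the binary and non-binary statements of \cite{WHJ}, and Section~\ref{sec:conclusion} mentions what remains open. The standard tree limit behind DE is proved in the appendix for completeness.

\emph{Notational conventions}: Entropies are in bits, $\oplus$ is addition modulo~2, and $\kappa\triangleq(\ln 2)/2$. For a sequence $\bm b$, we write $\bm b_{\mathcal F}$, $\bm b_{<i}$ and $\bm b_{\sim i}$ for its entries with index in $\mathcal F$, before $i$ and other than $i$. A \emph{probability tuple} is a distribution $\nu=(\nu(0),\nu(1))$ on $\mathbb Z_2$. Its entropy is $H(\nu)$, and $I(\nu)\triangleq1-H(\nu)\in[0,1]$. The symbols $\Pr$, $\mathrm E$ and $H(\cdot\mid\cdot)$ refer to a fixed code, while $\mathbb P$ and $\mathbb E$ also average over the code.

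\section{Problem Formulation}
\label{sec:problem}

\subsection{The Source and the Test Channel}

The source symbols $y_1,\dots,y_n$ are i.i.d.\ with pmf or pdf $p(y)$. The reconstruction alphabet $\mathbb G$ has $2^K$ elements, where $K\ge1$. We fix a \emph{test channel} $p(u\mid y)$, which may be any conditional pmf on $\mathbb G$.

In the symmetric problems of \cite{WHJ}, $\mathbb G$ is an abelian group with a measure-preserving action $\psi$ on the source alphabet. The source and the distortion measure satisfy
\begin{equation}
p(y)=p(\psi_u(y)),\qquad d(u,y)=d(0,\psi_u(y)),
\label{eq:sym}
\end{equation}
and the test channel is $p(u\mid y)\propto e^{-t\,d(u,y)}$, or its limit as $t\to\infty$ for erasure problems. This structure plays no role until Section~\ref{sec:special}.

\subsection{The Code Ensemble}

A \emph{degree distribution} consists of a rate $R>0$, an integer $\db\ge2$ and a pmf $(w_d)_{d\ge1}$ such that the numbers $v_d\triangleq Kdw_d/(R\db)$ sum to one. The generator matrix $\bm G=(g_{is})$ is binary, with $\nb$ rows and $nK$ columns. Its columns are indexed by pairs $s=(j,k)$ in lexicographic order, and the $K$ columns with a given $j$ form the \emph{block} $\bm G_j$. A block has \emph{degree} $d$ if each of its columns contains $d$ ones.

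We draw $\bm G$ uniformly among the matrices with $\db$ ones in each row and $nw_d^{(n)}$ blocks of degree $d$ for each $d\ge1$. Here the pmf $w^{(n)}$ and the integer $\nb$ are chosen so that such matrices exist, with $w_d^{(n)}\to w_d$ and $\nb/n\to R$ as $n\to\infty$.

The \emph{modulation mappings} $\phi_1,\dots,\phi_n$ are i.i.d.\ bijections from $\mathbb Z_2^K$ to $\mathbb G$, independent of $\bm G$. Their common law is arbitrary but does not vary with $n$; in particular, they may be deterministic. The \emph{code} is the tuple $(\bm G,\phi_1,\dots,\phi_n)$, and it is independent of the source. Information bits $\bm b\in\mathbb Z_2^{\nb}$ and scrambling bits $\bm a=(a_s)=(\bm a_1,\dots,\bm a_n)$, with $\bm a_j\in\mathbb Z_2^K$, produce the reconstruction
\begin{equation}
u_j=\phi_j(\bm b\bm G_j\oplus\bm a_j),\qquad j=1,\dots,n.
\label{eq:u}
\end{equation}

\section{The LDGM Quantizer}
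\label{sec:quantizer}

\subsection{The Exact Marginals}

\begin{definition}[\cite{WHJ}]
Given the code and $\bm y$, the \emph{true probabilistic quantizer} (TPQ) draws $(\bm b,\bm a)$ with probability proportional to $\prod_jp(u_j\mid y_j)$, where $u_j$ is given by \eqref{eq:u}. It draws first the bits $a_s$ (the \emph{$\mathsf a$-steps}) and then the bits $b_i$ (the \emph{$\mathsf b$-steps}), from the exact marginals
\begin{equation}
\nu^{\mathsf a*}_s\triangleq\Pr[a_s=\cdot\mid\bm y,\bm a_{<s}],\qquad
\nu^{\mathsf b*}_i\triangleq\Pr[b_i=\cdot\mid\bm y,\bm a,\bm b_{<i}].
\end{equation}
\end{definition}

From now on $\bm b$, $\bm a$ and $\bm u$ denote the output of the TPQ, called the \emph{reference codeword}, and $\bm\beta$ denotes a candidate value of $\bm b$. A usable quantizer must choose $\bm a$ without seeing $\bm y$, so it replaces $\nu^{\mathsf a*}_s$ by $(\frac12,\frac12)$. It also replaces $\nu^{\mathsf b*}_i$ by a BP estimate, which we describe next.

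\subsection{The BP Marginals}

The factor graph has a variable node for each row $i$ and a factor node for each block $j$, carrying the factor
\begin{equation}
f_j(\bm\beta)\triangleq p_{u|y}\bigl(\phi_j(\bm\beta\bm G_j\oplus\bm a_j)\bigm|y_j\bigr).
\label{eq:f}
\end{equation}
Each entry $g_{i,(j,k)}=1$ gives an edge between $i$ and $j$ with label $k$. The sets of neighbors of $i$ and $j$ are $\partial i$ and $\partial j$.

Fix a bit $i$, a set $\cD\not\ni i$ of decimated bits and an iteration count $l\ge1$. The prior $\lambda_r$ of bit $r$ is the point mass at $b_r$ if $r\in\cD$, and is uniform otherwise. One BP iteration applies the first of the following rules on all edges, and then the second:
\begin{equation}
\mu_{j\to r}(c)\propto\sum_{\bm\beta_{\partial j}:\,\beta_r=c}f_j(\bm\beta)\prod_{r'\in\partial j\setminus\{r\}}\mu_{r'\to j}(\beta_{r'}),
\qquad
\mu_{r\to j}(c)\propto\lambda_r(c)\prod_{j'\in\partial r\setminus\{j\}}\mu_{j'\to r}(c).
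\label{eq:bp}
\end{equation}
The output after $l$ iterations is the normalized product of the messages into $i$. It is denoted by $\underline\nu_{i(l)}^{\cD}$ when every $\mu_{r\to j}$ starts uniform, and by $\overline\nu_{i(l)}^{\cD}$ when every $\mu_{r\to j}$ starts as the point mass at $b_r$. The superscript is omitted when $\cD=\{1,\dots,i-1\}$. The quantizer uses $\underline\nu_{i(l)}$, while $\overline\nu_{i(l)}$ serves only in the analysis. Since $f_j(\bm b)>0$ almost surely, each message gives positive weight to the reference value of its bit and can be normalized.

Both outputs depend only on the \emph{neighborhood} $\cN_i$, the subgraph formed by the nodes within distance $2l$ of $i$. Let $\cT$ be the set of its factor nodes. Let $\cS$ be the set of its \emph{interior} bits, those within distance $2l-2$ of $i$, and let $\cS^{\mathrm c}\triangleq\{1,\dots,\nb\}\setminus\cS$. The bits at distance $2l$ form the \emph{border}. Every factor node adjacent to $\cS$ lies in $\cT$.

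We call $\cN_i$ \emph{loop-free} if it is a tree. Parallel edges, which can occur when $K>1$, count as a loop. How BP handles them is immaterial, because on a neighborhood with loops we use only that the outputs are probability tuples.

\begin{definition}
\label{def:sync}
The \emph{synchronization conditions are asymptotically satisfied} if
\begin{align}
\lim_{l\to\infty}\limsup_{n\to\infty}\mathbb E\Bigl[\bigl(\underline\nu_{i(l)}(0)-\nu^{\mathsf b*}_i(0)\bigr)^2\Bigr]&=0,
\label{eq:goal-b}\\
\lim_{n\to\infty}\mathbb E\Bigl[\bigl(\nu^{\mathsf a*}_s(0)-\tfrac12\bigr)^2\Bigr]&=0
\label{eq:goal-a}
\end{align}
for every sequence $i=i(n)$ such that $i/\nb$ converges, and every sequence $s=s(n)$.
\end{definition}

This implies the property of the same name in \cite[Proposition~18]{WHJ}, which requires \eqref{eq:goal-b} only when the limit of $i/\nb$ is a continuity point of the lower BP EXIT curve.

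\section{Asymptotic Analysis of the Synchronization Conditions}
\label{sec:analysis}

We bound both errors for a fixed code and then average over the ensemble. Pinsker's inequality \cite[Lemma~11.6.1]{CT} states that probability tuples satisfy $(\nu(0)-\nu'(0))^2\le\kappa\,\mathrm{KL}(\nu\,\|\,\nu')$, where $\mathrm{KL}$ is relative entropy in bits. Taking $\nu'$ uniform gives
\begin{equation}
\bigl(\nu(0)-\tfrac12\bigr)^2\le\kappa I(\nu).
\label{eq:pinsker0}
\end{equation}
If $c$ is a random bit and $X$ is a function of $X'$, then $H(c\mid X)-H(c\mid X')$ is the expected relative entropy of $\Pr[c=\cdot\mid X']$ with respect to $\Pr[c=\cdot\mid X]$. Hence
\begin{equation}
\mathrm E\Bigl[\bigl(\Pr[c=0\mid X]-\Pr[c=0\mid X']\bigr)^2\Bigr]\le\kappa\bigl(H(c\mid X)-H(c\mid X')\bigr).
\label{eq:pinsker}
\end{equation}

\subsection{The Marginals as Conditional Probabilities}

We regard $z_j\triangleq(\bm a_j,y_j)$ as the observation made at factor node $j$. The first assertion below is essentially \cite[Proposition~3]{WHJ}.

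\begin{proposition}
\label{prop:post}
For any fixed code, $\bm b$ is uniform, and the pairs $(u_j,y_j)$ are i.i.d.\ with law $p(y)p(u\mid y)$ and independent of $\bm b$. The scrambling bits are
\begin{equation}
\bm a_j=\phi_j^{-1}(u_j)\oplus\bm b\bm G_j.
\label{eq:a}
\end{equation}
Consequently, for any set $\mathcal J$ of factor nodes and any set $\mathcal F$ of bits,
\begin{equation}
\Pr[\bm b=\bm\beta\mid\bm z_{\mathcal J},\bm b_{\mathcal F}]\propto\mathsf 1[\bm\beta_{\mathcal F}=\bm b_{\mathcal F}]\prod_{j\in\mathcal J}f_j(\bm\beta).
\label{eq:post}
\end{equation}
\end{proposition}
\begin{IEEEproof}
The map $(\bm b,\bm a)\mapsto(\bm b,\bm u)$ is a bijection onto $\mathbb Z_2^{\nb}\times\mathbb G^n$, inverted by \eqref{eq:a}. The triple $(\bm b,\bm u,\bm y)$ therefore has density $2^{-\nb}\prod_jp(y_j)p(u_j\mid y_j)$. Given $\bm b=\bm\beta$, the $z_j$ are thus independent with densities $p(y_j)f_j(\bm\beta)$, and \eqref{eq:post} is Bayes' rule.
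\end{IEEEproof}

\begin{proposition}
\label{prop:bp}
If $\cN_i$ is loop-free, then
\begin{equation}
\underline\nu_{i(l)}^{\cD}=\Pr[b_i=\cdot\mid\bm z_{\cT},\bm b_{\cD\cap\cS}],\qquad
\overline\nu_{i(l)}^{\cD}=\Pr[b_i=\cdot\mid\bm z,\bm b_{\cD\cup\cS^{\mathrm c}}].
\label{eq:bp-post}
\end{equation}
\end{proposition}
\begin{IEEEproof}
On a tree, the rules \eqref{eq:bp} applied from the leaves to the root compute the exact marginal at the root \cite{KFL}. Each output is therefore the marginal of $\beta_i$ under the weight $\prod_{j\in\cT}f_j(\bm\beta)$, with the bits in $\cD\cap\cS$ held at their reference values. The border bits are free for $\underline\nu_{i(l)}^{\cD}$, and are held at their reference values for $\overline\nu_{i(l)}^{\cD}$.

The first identity is now immediate from \eqref{eq:post}. So is the second, because a factor outside $\cT$ involves only bits in $\cS^{\mathrm c}$ and is constant once these are given.
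\end{IEEEproof}

\subsection{Synchronization at $\mathsf b$-steps}

\begin{proposition}
\label{prop:b}
If $\cN_i$ is loop-free, then
\begin{equation}
\mathrm E\Bigl[\bigl(\underline\nu_{i(l)}(0)-\nu^{\mathsf b*}_i(0)\bigr)^2\Bigr]\le\kappa\,\mathrm E\bigl[I(\overline\nu_{i(l)})-I(\underline\nu_{i(l)})\bigr].
\label{eq:b}
\end{equation}
\end{proposition}
\begin{IEEEproof}
With $\cD=\{1,\dots,i-1\}$ we have $\nu^{\mathsf b*}_i=\Pr[b_i=\cdot\mid\bm z,\bm b_{\cD}]$. This conditioning lies between the two in \eqref{eq:bp-post}, so
\[
\mathrm E\bigl[H(\underline\nu_{i(l)})\bigr]=H(b_i\mid\bm z_{\cT},\bm b_{\cD\cap\cS})\ge H(b_i\mid\bm z,\bm b_{\cD})\ge H(b_i\mid\bm z,\bm b_{\cD\cup\cS^{\mathrm c}})=\mathrm E\bigl[H(\overline\nu_{i(l)})\bigr].
\]
By \eqref{eq:pinsker}, the left side of \eqref{eq:b} is at most $\kappa$ times the gap in the first inequality. That gap is at most the gap between the two ends of the chain.
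\end{IEEEproof}

\subsection{Synchronization at $\mathsf a$-steps}

Let $\eta_s\triangleq1-H(a_s\mid\bm y,\bm a_{\sim s})\in[0,1]$. Since conditioning reduces entropy, \eqref{eq:pinsker0} gives
\begin{equation}
\mathrm E\Bigl[\bigl(\nu^{\mathsf a*}_s(0)-\tfrac12\bigr)^2\Bigr]\le\kappa\bigl(1-H(a_s\mid\bm y,\bm a_{<s})\bigr)\le\kappa\eta_s.
\label{eq:eta}
\end{equation}
We bound $\eta_s$ by revealing so much that guessing $a_s$ amounts to guessing one information bit.

\begin{proposition}
\label{prop:a}
If $g_{is}=1$ and $\cN_i$ is loop-free, then $\eta_s\le\mathrm E\bigl[I(\overline\nu_{i(l)}^{\emptyset})\bigr]$.
\end{proposition}
\begin{IEEEproof}
Write $s=(j,k)$ and put
\[
V\triangleq(u_j,\,y_j,\,\bm b_{\partial j\setminus\{i\}}),\qquad W\triangleq(\bm z_{\sim j},\,\bm b_{\cS^{\mathrm c}}).
\]
Only one edge joins $i$ to $j$. By \eqref{eq:a}, $V$ therefore determines $a_s\oplus b_i$ and the other $K-1$ bits of $\bm a_j$. In particular, $(V,W)$ determines $(\bm y,\bm a_{\sim s})$.

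Moreover, $b_i$ is independent of $V$ given $W$. Indeed, $(u_j,y_j)$ is independent of $(\bm b,\bm z_{\sim j})$ by Proposition~\ref{prop:post}. As for the rest of $V$, \eqref{eq:post} shows that the law of $\bm b_{\cS}$ given $W$ factors over the components of $\cN_i$ with node $j$ deleted. Since $\cN_i$ is a tree, the component of $i$ contains no other member of $\partial j$.

These facts and \eqref{eq:bp-post} yield
\[
H(a_s\mid\bm y,\bm a_{\sim s})\ge H(a_s\mid V,W)=H(b_i\mid V,W)=H(b_i\mid W)\ge H(b_i\mid\bm z,\bm b_{\cS^{\mathrm c}})=\mathrm E\bigl[H(\overline\nu_{i(l)}^{\emptyset})\bigr],
\]
which is the claim.
\end{IEEEproof}

\subsection{The Synchronization Conditions in terms of DE}

DE computes the law of the BP output on the following random tree, in which $x\in[0,1]$ is the decimated fraction.

\begin{definition}
\label{def:de}
The tree $\mathbb T_l(x)$ is grown to depth $2l$ from a root bit, with all choices independent.
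\begin{itemize}
\item The root has $\db$ factor nodes as children, and every other bit at depth less than $2l$ has $\db-1$.
\item A factor node has degree $d$ with probability $v_d$, and then has $d$ edges with each label $1,\dots,K$. The edge to its parent has a uniform label, and the other $Kd-1$ edges lead to new bits.
\item Every bit other than the root is decimated with probability $x$.
\end{itemize}
Give the bits uniform reference values. Give each factor node a mapping $\phi_j$ and a pair $(u_j,y_j)\sim p(y)p(u\mid y)$, and define $\bm a_j$ and $f_j$ by \eqref{eq:a} and \eqref{eq:f}. Then $\underline I_l(x)$ and $\overline I_l(x)$ are the expected values of $I(\underline\nu)$ and $I(\overline\nu)$, where $\underline\nu$ and $\overline\nu$ are the two BP outputs at the root after $l$ iterations.
\end{definition}

The next statement is the usual justification of DE \cite{RU}, adapted to our ensemble.

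\begin{proposition}
\label{prop:de}
Fix $l$, and let $i=i(n)$ satisfy $i/\nb\to x$. As $n\to\infty$,
\[
\mathbb P[\cN_i\text{ has a loop}]\to0,\qquad
\mathbb E\bigl[I(\underline\nu_{i(l)})\bigr]\to\underline I_l(x),\qquad
\mathbb E\bigl[I(\overline\nu_{i(l)})\bigr]\to\overline I_l(x).
\]
\end{proposition}
\begin{IEEEproof}
The argument is given in the appendix.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}
\label{thm:main}
Consider any source, test channel and code ensemble as in Section~\ref{sec:problem}. For every $l\ge1$ and every sequence $i=i(n)$ with $i/\nb\to x$,
\begin{align}
\limsup_{n\to\infty}\mathbb E\Bigl[\bigl(\underline\nu_{i(l)}(0)-\nu^{\mathsf b*}_i(0)\bigr)^2\Bigr]&\le\kappa\bigl(\overline I_l(x)-\underline I_l(x)\bigr),
\label{eq:main-b}\\
\limsup_{n\to\infty}\max_s\mathbb E\Bigl[\bigl(\nu^{\mathsf a*}_s(0)-\tfrac12\bigr)^2\Bigr]&\le\kappa R\db\,\overline I_l(0).
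\label{eq:main-a}
\end{align}
In particular, the synchronization conditions are asymptotically satisfied whenever
\begin{gather}
\lim_{l\to\infty}\overline I_l(0)=0,\label{eq:hyp-a}\\
\lim_{l\to\infty}\bigl(\overline I_l(x)-\underline I_l(x)\bigr)=0\quad\text{for all }x\in[0,1].\label{eq:hyp-b}
\end{gather}
\end{theorem}
\begin{IEEEproof}
Inequality \eqref{eq:b} holds for every code if $2\cdot\mathsf 1[\cN_i\text{ has a loop}]$ is added to its right side. Averaging over the code and applying Proposition~\ref{prop:de} gives \eqref{eq:main-b}.

For each row $r$, let $\theta_r$ be $\mathrm E[I(\overline\nu_{r(l)}^{\emptyset})]$ if $\cN_r$ is loop-free, and $1$ otherwise. By Proposition~\ref{prop:a}, $\eta_s\le\theta_r$ whenever $g_{rs}=1$. Every column contains a one and every row contains $\db$ ones, so summing over the ones of $\bm G$ gives $\sum_s\eta_s\le\db\sum_r\theta_r$.

The ensemble is invariant under permutations of the rows and under permutations of the pairs $(\bm G_j,\phi_j)$. Thus $\mathbb E[\theta_r]$ does not depend on $r$, and $\mathbb E[\eta_{(j,k)}]$ does not depend on $j$. It follows that
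\[
n\,\mathbb E[\eta_s]\le\db\nb\,\mathbb E[\theta_1]\quad\text{for every }s.
\]
Proposition~\ref{prop:de} with $i=1$ shows that $\mathbb E[\theta_1]\to\overline I_l(0)$, so \eqref{eq:eta} gives \eqref{eq:main-a}. Finally, under \eqref{eq:hyp-a} and \eqref{eq:hyp-b}, letting $l\to\infty$ in the two bounds gives \eqref{eq:goal-b} and \eqref{eq:goal-a}.
\end{IEEEproof}

The bound \eqref{eq:main-a} is uniform over the $\mathsf a$-steps. Uniformity over the $\mathsf b$-steps is not part of the theorem in \cite{WHJ}, but it takes little extra work.

\begin{corollary}
If \eqref{eq:hyp-b} holds, then
\[
\lim_{l\to\infty}\limsup_{n\to\infty}\max_i\mathbb E\Bigl[\bigl(\underline\nu_{i(l)}(0)-\nu^{\mathsf b*}_i(0)\bigr)^2\Bigr]=0.
\]
\end{corollary}
\begin{IEEEproof}
Let $\Delta_l\triangleq\overline I_l-\underline I_l$. Increasing $l$ enlarges $\cS$ and $\cT$, so the first conditioning in \eqref{eq:bp-post} grows and the second shrinks. By Proposition~\ref{prop:de}, $\Delta_l(x)$ is therefore non-increasing in $l$. Given the shape of the tree, each expectation in Definition~\ref{def:de} is a polynomial in $x$ with values in $[0,1]$, so $\Delta_l$ is continuous by dominated convergence. Dini's theorem now gives $\max_x\Delta_l(x)\to0$.

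For fixed $l$, let $i(n)$ attain the maximum in the statement. Pass to a subsequence along which the limit superior is attained and $i(n)/\nb$ converges. The proof of \eqref{eq:main-b} applies along this subsequence and bounds the limit superior by $\kappa\max_x\Delta_l(x)$.
\end{IEEEproof}

\section{Specialization to Binary and Non-Binary Constructions}
\label{sec:special}

We now check that Definition~\ref{def:de} describes the DE of \cite{WHJ}, so that Theorem~\ref{thm:main} contains both versions of the main result there.

\subsection{The Binary Construction}

Take $K=1$ and let every $\phi_j$ be the identity. An upward message in $\mathbb T_l(x)$ depends only on its reference bit and on independent data in the subtree below it. The conditional laws of these messages given their reference bits therefore obey a recursion. In the notation of \cite[Sec.~IV-D]{WHJ}, where $\oplus$ and $\odot$ denote the check-node and variable-node updates of such laws, it is
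\[
\bm\mu^{\mathsf{cb}}_{(m)}=\bm\lambda^{\mathsf u}\oplus\sum_dv_d\bigl(\bm\mu^{\mathsf{bc}}_{(m-1)}\bigr)^{\oplus(d-1)},\qquad
\bm\mu^{\mathsf{bc}}_{(m)}=\mathsf E_x\odot\bigl(\bm\mu^{\mathsf{cb}}_{(m)}\bigr)^{\odot(\db-1)}.
\]
Here $\bm\lambda^{\mathsf u}$ is the law of the tuple $p(\cdot\mid y)$ given $u$, and $\mathsf E_x$ is the law of a tuple that reveals its bit with probability $x$ and is uniform otherwise. The recursion starts from $\mathsf E_0$ or $\mathsf E_1$, and its output is $(\bm\mu^{\mathsf{cb}}_{(l)})^{\odot(\db)}$.

The scrambling bit does not appear because a symmetric source absorbs it. By \eqref{eq:sym}, given $\bm b$, the symbol $y_j'\triangleq\psi_{a_j}(y_j)$ has law $p_{y|u}(\cdot\mid\bm b\bm G_j)$, and $f_j(\bm\beta)=p_{u|y}(\bm\beta\bm G_j\mid y_j')$.

Thus $\underline I_l(x)$ and $\overline I_l(x)$ are the quantities written $\underline I_{\mathsf b,\mathrm{ext}}^{(x,l)}$ and $\overline I_{\mathsf b,\mathrm{ext}}^{(x,l)}$ in \cite{WHJ}, and \eqref{eq:hyp-a} and \eqref{eq:hyp-b} are the two hypotheses of \cite[Theorem~20]{WHJ}.

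\subsection{The $2^K$-ary Construction}

Take $\phi_j(\bm c)=\phi(\bm c\oplus\bm\epsilon_j)+\delta_j$, where $\phi$ is a fixed bijection, $+$ is addition in $\mathbb G$, and the dithers $\bm\epsilon_j\in\mathbb Z_2^K$ and $\delta_j\in\mathbb G$ are independent and uniform. The algorithm of \cite[Sec.~V-B]{WHJ} represents $f_j$ by $K$ parity checks joined to a modulation node, and passes messages through all of them within one iteration. In the absence of parallel edges, this evaluates the first rule in \eqref{eq:bp}. The DE of \cite[Sec.~V-C]{WHJ} averages this update over the degree, the label and the dithers, as one level of $\mathbb T_l(x)$ does. Theorem~\ref{thm:main} therefore applies as it stands.

Since the test channel was allowed to take the value zero, the erasure problems of \cite{WHJ} are included in both constructions.

\section{Conclusion and Future Work}
\label{sec:conclusion}

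We have shown that the DE conditions \eqref{eq:hyp-a} and \eqref{eq:hyp-b} imply asymptotic synchronization by using one Bayes formula, \eqref{eq:post}, and one chain of conditional entropies for each kind of step. The argument is the same for all alphabets of size $2^K$.

All errors here are measured along the trajectory of the TPQ. A quantizer that uses BP marginals throughout may leave this trajectory, and our bounds do not say how an early disagreement affects later steps. Deducing a distortion guarantee for that quantizer from \eqref{eq:hyp-a} and \eqref{eq:hyp-b} would require a further argument.

\appendix[Proof of Proposition~\ref{prop:de}]

We use a switching argument of the kind that is standard for binary matrices with prescribed line sums \cite{McKay}. Let $N\triangleq\nb\db$ be the number of ones in $\bm G$, and let $d_{\max}$ be the largest block degree. The fraction of ones lying in blocks of degree $d$ tends to $v_d$, and $\sum_dv_d=1$. So for each $\epsilon>0$ there is a $d_0$ such that, for large $n$, the blocks of degree above $d_0$ hold at most $\epsilon N$ ones. Hence $d_{\max}=o(N)$.

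Condition on the degrees of all blocks, and give each row and each column one socket for each of its ones. Call a matching of the $N$ row sockets to the $N$ column sockets \emph{simple} if it joins no row twice to the same column. Every admissible matrix arises from the same number of simple matchings, so $\bm G$ may be generated from a uniform simple matching. We explore $\cN_i$ breadth first, revealing one matched pair at a time.

Suppose that $m$ pairs have been revealed and that $e$ is the next socket. Choose $e'$ uniformly among the $N$ sockets on the same side as $e$. Exchange the partners of $e$ and $e'$, unless $e'$ belongs to a revealed pair or the result is not simple. For each $e'$, this operation is an involution on the simple matchings that contain the revealed pairs, so it preserves their uniform law.

Simplicity can fail only if one of the two new pairs joins a row and a column that were already joined. This accounts for at most $2\db d_{\max}$ choices of $e'$. When the exchange is made, $e$ receives the old partner of $e'$, and that socket is unconditionally uniform on the opposite side. Given the revealed pairs, the partner of $e$ is therefore within total variation distance
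\[
(m+2\db d_{\max})/N
\]
of a uniform socket. For fixed $m$ this distance tends to zero.

A uniform column socket lies in a block of degree $d$ and has label $k$ with probability tending to $v_d/K$. A uniform row socket belongs to a decimated bit with probability $(i-1)/\nb\to x$. For fixed $m$, either socket belongs to a node already visited with probability $o(1)$. Consequently, the probability that the exploration produces any given finite tree, with given labels and decimated bits, tends to the probability of that tree under $\mathbb T_l(x)$.

There are countably many such trees, and their limiting probabilities sum to one because $\mathbb T_l(x)$ is finite. The law of $\cN_i$ thus converges to that of $\mathbb T_l(x)$ in total variation, and in particular the probability of a loop vanishes. By Proposition~\ref{prop:post}, the reference bits, mappings and pairs $(u_j,y_j)$ on a given loop-free neighborhood have the law specified in Definition~\ref{def:de}. Since $0\le I(\cdot)\le1$, the two expectations converge as claimed. \hfill\IEEEQED

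\end{document}
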